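# Sharp Weight Exponents for a Hybrid Bregman Algorithm for Equilibrium Problems and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Wang and Kang merges an equilibrium problem and countably many Bregman asymptotically quasi-nonexpansive mappings into one weighted cut. Their convergence theorem keeps each weight away from zero. We study how fast the weights may vanish if the theorem is to remain true, under its other hypotheses, for every Legendre function that it allows. The answer is a divergent series condition whose critical exponent in dimension $d$ is $\min\{1,(d+1)/4\}$. For $d=1$ and $d\ge4$ the condition is necessary and sufficient. For $d=2,3$ we determine the exponent and leave borderline cases open. The counterexamples use two continuous mappings and a Legendre function adapted to the weights.

## 1. Introduction

In what follows, $E$ is a real reflexive Banach space and $f:E\to\mathbb R$ is a convex function with conjugate $f^*$. We call $f$ *admissible* if it is a coercive Legendre function that is bounded, uniformly Fréchet differentiable, and totally convex on bounded sets. Its Bregman distance is
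$$D_f(z,y)=f(z)-f(y)-\langle\nabla f(y),z-y\rangle .$$
The minimizer of $D_f(\cdot,x)$ over a nonempty closed convex set $C$ is written $\operatorname{proj}^f_Cx$, and $F(T)$ is the fixed point set of a mapping $T$.

Building on the hybrid method of Nakajo and Takahashi [1], Takahashi, Takeuchi, and Kubota [2] approximated fixed points of a nonexpansive mapping in a Hilbert space by
$$\begin{aligned}
y_n&=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\
x_{n+1}&=P_{C_{n+1}}x .
\end{aligned}\tag{1}$$
Reich and Sabach [3] developed such schemes with Bregman projections in place of the metric projection $P$.

In 2013, Wang and Kang [4] considered the following data; the terminology is recalled in Section 2.

**(H1)** $f$ is admissible, $K\subset E$ is closed and convex, $x\in K$, and $g:K\times K\to\mathbb R$ satisfies (C1)–(C4).

**(H2)** The mappings $T_i:K\to K$, $i\ge1$, are closed and uniformly asymptotically regular, and $D_f(v,T_i^nz)\le k_nD_f(v,z)$ for $v\in F(T_i)$, $z\in K$, and $n\ge1$.

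**(H3)** $\Omega=\bigcap_iF(T_i)\cap \mathrm{EP}(g)$ is nonempty and bounded.

The *parameters* are numbers $k_n\ge1$ with $k_n\to1$ and weights $\alpha_{i,n}>0$ with $\sum_{i=1}^n\alpha_{i,n}=1$. With $M_n=\sup_{v\in\Omega}D_f(v,x_n)$, their algorithm is
$$\begin{aligned}
x_1&=x,\qquad u_{i,n}=\operatorname{Res}^f_g(T_i^nx_n)\quad(1\le i\le n),\\
C_n&=\Big\{z\in K:\sum_{i=1}^n\alpha_{i,n}D_f(z,u_{i,n})\le D_f(z,x_n)+(k_n-1)M_n\Big\},\\
D_n&=C_1\cap\dots\cap C_n,\qquad x_{n+1}=\operatorname{proj}^f_{D_n}x .
\end{aligned}\tag{2}$$
They showed that $x_n\to\operatorname{proj}^f_\Omega x$ if $\liminf_n\alpha_{i,n}>0$ for every $i$. This excludes even the uniform weights $1/n$.

The recent scheme of Uba [5] for countable families also uses weights bounded away from zero. Divergent series conditions on weights appear in the block-iterative method of Aharoni and Censor [6], and Pang [7] gave lower bounds for Haugazeau's method with the Euclidean distance. We know of no published necessary condition on the parameters of (2).

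In this paper, we determine how far the condition on the weights can be relaxed. Call the parameters *reliable in $E$* if (2) converges strongly to $\operatorname{proj}^f_\Omega x$ for all data in $E$ satisfying (H1)–(H3). For $q>0$ consider
$$\sum_{n\ge i}\big(\alpha_{i,n}-L(k_n-1)\big)_+^{\,q}=\infty\qquad\text{for all }i\ge1\text{ and }L>0.\tag{$S_q$}$$
This condition becomes weaker as $q$ decreases. For spaces that carry an admissible function, we prove the following.

| $\dim E$ | Sufficient for reliability | Necessary for reliability |
|---|---|---|
| $1$ | $(S_{1/2})$ | $(S_{1/2})$ |
| $2$ | $(S_q)$ for some $q>3/4$ | $(S_q)$ for all $q<3/4$ |
| $3$ | $(S_1)$ | $(S_q)$ for all $q<1$ |
| $4,5,\dots,\infty$ | $(S_1)$ | $(S_1)$ |

Sufficiency of $(S_1)$ follows easily from the familiar summability of $D_f(x_{n+1},x_n)$; compare [8]. Our main contributions are the planar exponent $3/4$ and the counterexamples, which show that $\mathbb R^4$ already demands as much of the weights as any Banach space.

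The counterexamples place the iterates on fractal curves, in the spirit of Whitney's example [9]. Bolte and Pauwels [10] used convex interpolation to build counterexamples for other algorithms. Our smoothing step follows Azagra and Mudarra [11] and Kirchheim and Kristensen [12]. The packing argument in Lemma 4 is modeled on the cap coverings of Ewald, Larman, and Rogers [13].

## 2. Preliminaries

Coercivity means that $f(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. A continuous, coercive, Gâteaux differentiable convex function is Legendre exactly when it is strictly convex. Total convexity on bounded sets is equivalent to the following property [14]:
$$\{y_n\}\text{ bounded and }D_f(z_n,y_n)\to0\quad\Longrightarrow\quad\|z_n-y_n\|\to0.\tag{3}$$
On $\mathbb R^d$ we use the Euclidean norm $|\cdot|$. There the admissible functions are the coercive, strictly convex $C^1$ functions, and $\nabla f$ is a homeomorphism with inverse $\nabla f^*$.

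For admissible $f$ and $\xi=\nabla f(y)$,
$$D_f(p,y)=f(p)+f^*(\xi)-\langle\xi,p\rangle .\tag{4}$$
Thus $D_f(p,y)$ is convex in $\xi$, and $D_f(p,y)-D_f(p,y')$ is affine in $p$. The sublevel sets of $D_f(p,\cdot)$ are bounded. Indeed, $f^*(\xi)-\langle\xi,p\rangle\ge\|\xi\|-\sup_{\|z-p\|\le1}f(z)$ bounds $\xi$, and then $f(y)\le f(0)+\|\xi\|\|y\|$ bounds $y$.

A mapping $T:K\to K$ is *closed* if its graph is closed. It is *uniformly asymptotically regular* if $\sup_{z\in K}\|T^{n+1}z-T^nz\|\to0$. It is *Bregman quasi-nonexpansive* if $F(T)\ne\emptyset$ and $D_f(v,Tz)\le D_f(v,z)$ for $v\in F(T)$ and $z\in K$. In that case it satisfies the inequality in (H2) for every choice of $k_n\ge1$.

The conditions on $g$ are, for all $w,y,z\in K$:

- (C1) $g(z,z)=0$;
- (C2) $g(z,y)+g(y,z)\le0$;
- (C3) $\limsup_{t\downarrow0}g(tw+(1-t)z,y)\le g(z,y)$;
- (C4) $g(z,\cdot)$ is convex and lower semicontinuous.

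We put $\mathrm{EP}(g)=\{z\in K:g(z,y)\ge0\text{ for all }y\in K\}$. The resolvent $\operatorname{Res}^f_g(w)$ is the point $u\in K$ with
$$g(u,y)+\langle\nabla f(u)-\nabla f(w),y-u\rangle\ge0\qquad(y\in K).$$

**Lemma 1** (see [3, 4, 14]). *Let $f$ be admissible.*

*(i) $\nabla f$ is uniformly continuous on bounded sets.*

*(ii) A point $\hat x$ of a closed convex set $C$ equals $\operatorname{proj}^f_Cx$ if and only if $\langle\nabla f(\hat x)-\nabla f(x),z-\hat x\rangle\ge0$ for all $z\in C$. In that case $D_f(z,\hat x)+D_f(\hat x,x)\le D_f(z,x)$ on $C$.*

*(iii) Under (H1)–(H3), $\Omega$ is closed and convex. For $w\in E$, the point $u=\operatorname{Res}^f_g(w)$ exists, is unique, and satisfies $D_f(v,u)+D_f(u,w)\le D_f(v,w)$ for $v\in\mathrm{EP}(g)$.*

**Lemma 2** (Assouad [15]; see also [16]). *If $k\ge 2$ is an integer and $1/k<\theta<1$, there are $y:[0,1]\to\mathbb R^k$ and $C\ge1$ such that $C^{-1}|t-s|^\theta\le|y(t)-y(s)|\le C|t-s|^\theta$ for all $s,t$.*

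Next we estimate the depths of the cuts. Let $f$ be admissible, let $x\in E$, and let $D_0\supset D_1\supset\cdots$ be closed convex sets with nonempty intersection. Put
$$x_n=\operatorname{proj}^f_{D_{n-1}}x,\quad t_n=D_f(x_n,x),\quad \beta_n=\min_{z\in D_n}D_f(z,x_n),\quad\delta_n=\operatorname{dist}(x_n,D_n).\tag{5}$$
By Lemma 1(ii), for $m\ge n$,
$$\langle\nabla f(x_n)-\nabla f(x),x_m-x_n\rangle\ge0,\qquad D_f(x_m,x_n)\le t_m-t_n.\tag{6}$$
The sequence $\{t_n\}$ is nondecreasing and bounded. By coercivity and (3), $\{x_n\}$ converges strongly to a point $x^*$. Implied constants in the next two lemmas may depend on $f$, $x$, and the sets.

**Lemma 3.** *If $E=\mathbb R^2$, then $\#\{n:\delta_n\ge\delta\}=O(\delta^{-1}\log^2(1/\delta))$ as $\delta\to0$.*

*Proof.* Translate so that $x=0$, and let $h=D_f(\cdot,0)$. If $x^*=0$, all $t_n$ and $\delta_n$ vanish. Otherwise $\nabla h(x^*)\ne0$. Write $a(s)=(s,1)$. After a rotation and the removal of finitely many indices, $t_n$ is bounded away from zero and $\nabla h(x_n)$ is a positive multiple of $a(s_n)$ with $|s_n|\le1/2$.

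For $|s|\le1$ define
$$U_n(s)=\max_{h(z)\le t_n}\langle a(s),z\rangle,\qquad G_n(s)=\inf_{m\ge n}\langle a(s),x_m\rangle,\qquad\Delta_n=U_n-G_n .$$
The functions $\Delta_n$ are convex, nonnegative, and uniformly Lipschitz. By (6), $\Delta_n(s_n)=0$. For $m\ge n$, convexity of $h$ and $h(0)=0$ give $U_n\le U_m\le(t_m/t_n)U_n$. Multiplying $f$ by a positive constant changes neither $x_n$ nor $U_n$, so we may assume that
$$0\le U_m-U_n\le t_m-t_n,\qquad G_m\ge G_n\qquad(m\ge n).\tag{7}$$

Let $\delta_n\ge\delta$. There is a unit vector $b$ with $\langle b,x_m-x_n\rangle\ge\delta$ for all $m>n$. Write $a(s_n)+b/4=\lambda a(\sigma_n)$, where $3/4\le\lambda\le5/4$ and $|\sigma_n|\le1$. By (6), $\langle a(\sigma_n),x_m-x_n\rangle\ge\delta/5$ for $m>n$. Let $I_n$ be the interval with endpoints $(s_n+\sigma_n)/2$ and $\sigma_n$. Interpolating between $s_n$ and $\sigma_n$ gives
$$G_{n+1}\ge G_n+\delta/10\quad\text{on }I_n.\tag{8}$$

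Discard the $O(1/\delta)$ indices with $t_{n+1}-t_n\ge\delta/20$. For the others, (7), (8), and $\Delta_{n+1}\ge0$ give $\Delta_n\ge\delta/20$ on $I_n$. Hence $|\sigma_n-s_n|$ is at least a constant multiple of $\delta$. By symmetry it suffices to count the indices with $\sigma_n>s_n$.

For such an index, choose integer powers $\theta,\Lambda$ of $2$ and a point $r_n$ with
$$\theta\le|I_n|<2\theta,\qquad r_n\in I_n\cap\theta\mathbb Z,\qquad\Lambda\le\Delta_n(r_n)<2\Lambda .$$
Then $0<r_n-s_n<4\theta$, $\Lambda>\delta/40$, and $\Lambda=O(\theta)$. Only $O(\log^2(1/\delta))$ pairs $(\theta,\Lambda)$ occur. We show that the class of indices with a given pair has $O(1/\delta)$ members.

The numbers $A_n=t_n+\Lambda s_n/(4\theta)$ are uniformly bounded. Let $n<m$ belong to the class. If $s_n\ge r_m$, then convexity and (7) give
$$\frac{\Lambda(s_n-s_m)}{4\theta}\le\Delta_m(s_n)\le t_m-t_n .$$
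If $s_n<r_m$, then $s_n-s_m<4\theta$. In both cases $A_m\ge A_n-\Lambda$. So the running maximum $A_n^*$ over the class satisfies $A_n^*-\Lambda\le A_n\le A_n^*$.

Divide the class into $O(1/\Lambda)$ groups, on each of which $t_n+A_n^*$ varies by at most $\Lambda$. Both summands are nondecreasing. On a group, therefore, $t_n$ varies by at most $\Lambda$, $A_n$ by at most $2\Lambda$, and $s_n$ by at most $12\theta$. Thus $r_n$ takes at most $17$ values.

Among the indices of a group with $r_n=r$, the number $G_n(r)=U_n(r)-\Delta_n(r)$ varies by at most $2\Lambda$. By (8), there are at most $1+20\Lambda/\delta\le60\Lambda/\delta$ such indices. Summing over $r$ and over the groups gives $O(1/\delta)$. $\square$

**Lemma 4.** *We have $\sum_n\beta_n^q<\infty$ in each of the following cases:*

*(a) $q=1$;*

*(b) $\dim E=1$ and $q=1/2$;*

*(c) $\dim E=2$ and $q>3/4$.*

*Proof.* Case (a) follows from $\beta_n\le D_f(x_{n+1},x_n)\le t_{n+1}-t_n$. In case (b), $\{x_n\}$ is monotone and
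$$\beta_n\le|x_{n+1}-x_n|\,|f'(x_{n+1})-f'(x_n)|,$$
so the Cauchy–Schwarz inequality applies.

For (c), fix $0<\beta<1$ and $\delta>0$, and let $J=\{n:\beta_n\ge\beta,\ \delta_n\le\delta\}$. We claim that
$$\#J=O(\delta\beta^{-3/2}).\tag{9}$$
Put $\tilde f=f+|\cdot|^2$, $\xi_n=\nabla\tilde f(x_n)$, $\eta=\beta/12$, and
$$\phi_n(\xi)=\tilde f^*(\xi)+\tilde f(x_n)-\langle\xi,x_n\rangle=\sup_z\big[\langle\xi-\xi_n,z-x_n\rangle-D_{\tilde f}(z,x_n)\big].$$
Testing with $|z-x_n|=1$ shows that the convex sets $Q_n=\{\phi_n\le\eta\}$ lie in a fixed disc. Since $D_{\tilde f}(z,x_n)\ge|z-x_n|^2$, the set $Q_n$ contains the disc of radius $2\sqrt\eta$ about $\xi_n$.

Let $n\in J$. By separation, there is $b$ such that $\langle b,z-x_n\rangle$ is less than $1$ on $\{D_f(\cdot,x_n)<\beta\}$ and at least $1$ on $D_n$. Then $|b|\ge1/\delta$. If $r=\langle b,z-x_n\rangle\ge1$, convexity gives $D_f(z,x_n)\ge r\beta$. It follows that $\xi_n+\eta b\in Q_n$. Hence the area of $Q_n$ is at least $2\eta^{3/2}/\delta$.

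Let $c_n$ be the centroid of $Q_n$ and $Q_n'=(c_n+Q_n)/2$. For (9), it suffices to show that the sets $Q_n'$, $n\in J$, are disjoint. Suppose that $n<m$ and $\xi\in Q_n'\cap Q_m'$. The affine function $A=\phi_m-\phi_n+\eta$ is nonnegative on $Q_n$, and $A(\xi)\le2\eta$. Thus $A(c_n)\le4\eta$. The centroid of a planar convex body divides every chord through it in a ratio at most $2:1$, so $c_n-(\xi_n-c_n)/2\in Q_n$. This gives $A(\xi_n)\le3A(c_n)\le12\eta$. But $x_m\in D_n$, and so
$$A(\xi_n)=D_{\tilde f}(x_m,x_n)+\eta\ge\beta+\eta=13\eta .$$
This contradiction proves (9).

Taking $\delta=\beta^{3/4}\log(1/\beta)$ in (9) and Lemma 3, we obtain
$$\#\{n:\beta_n\ge\beta\}=O\big(\beta^{-3/4}\log(1/\beta)\big)\qquad(\beta\to0).$$
Summation over dyadic $\beta$ proves (c). $\square$

The remaining lemmas prepare the counterexamples, which concern the pairs
$$d=1,\ q=\tfrac12;\qquad d=2,\ \tfrac12<q<\tfrac34;\qquad d=3,\ \tfrac12<q<1;\qquad d\ge4,\ q=1.\tag{10}$$

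**Lemma 5.** *For each pair in (10) there are numbers $p\in[1,2]$ and $c\in(0,1/8]$, a compact set $Z\subset[0,1]$, continuous maps $y:Z\to\mathbb R^{d-1}$ and $\psi,\dot\psi:Z\to\mathbb R$, and an increasing map $\iota:[0,1]\to Z$ such that, for $s,t\in Z$ and $0\le b<b'\le1$,*
$$|y|\le\tfrac18,\qquad|\psi|,|\dot\psi|\le\tfrac12,\qquad|y(t)-y(s)|^2\le\tfrac1{64}|t-s|,\tag{11}$$
$$|y(t)-y(s)|^2+\psi(t)-\psi(s)-\dot\psi(s)(t-s)\ge c|t-s|^p,\tag{12}$$
$$(\iota(b')-\iota(b))^p\ge c(b'-b)^{1/q}.\tag{13}$$

*Proof.* We may multiply $y$ by a small $\varepsilon$, multiply $\psi,\dot\psi$ by $\varepsilon^2$, and decrease $c$. So in place of (11) it suffices to have $|y(t)-y(s)|^2=O(|t-s|)$.

For $d\ne2$, take $Z=[0,1]$, $\iota(b)=b$, and $p=1/q$. If $d=1$, let $y=0$, $\psi(t)=t^2$, and $\dot\psi(t)=2t$. If $d\ge3$, let $\psi=\dot\psi=0$ and use Lemma 2 with $k=d-1$ and $\theta=p/2$.

Now let $d=2$. Since $q<3/4$, there is an integer $m\ge3$ with $28m^4\le m^{3/q}$. Put
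$$\lambda=\frac1{2m^3},\qquad\rho=\frac1{2m^2},\qquad\omega=\frac{m^2}7,\qquad\mu=\omega\lambda=\frac1{14m},$$
and define $p\in(1,2)$ by $\lambda^{p-1}=\mu$. Let $Z$ consist of the numbers $t=\sum_{j\ge1}2e_j\lambda^j$ with $e_j\in\{0,\dots,m^3-1\}$. Let $\bar e_j\in\{0,\dots,m^2-1\}$ be the residue of $e_j$ modulo $m^2$, and let $r_i(t)=\sum_{j>i}2e_j\lambda^j\in[0,\lambda^i]$. Set
$$y(t)=\sqrt{7/\lambda}\sum_{j\ge1}2\bar e_j\rho^j,\qquad\psi(t)=\sum_{i\ge0}\omega^ir_i(t)^2,\qquad\dot\psi(t)=2\sum_{i\ge0}\omega^ir_i(t).$$

Suppose that the digits of $t$ and $s$ first differ at place $j$, where they are $e_j$ and $e_j'$. Then
$$|e_j-e_j'|\lambda^j\le|t-s|\le\lambda^{j-1}.$$
So the digits are well defined and continuous on $Z$, and so are the three uniformly convergent series. Also $|y(t)-y(s)|\le\sqrt{7/\lambda}\,\rho^{j-1}$ and $\rho^2\le\lambda$, whence $|y(t)-y(s)|^2=O(|t-s|)$.

Consider $R=\psi(t)-\psi(s)-\dot\psi(s)(t-s)$. An index $i<j$ contributes $\omega^i(t-s)^2$, because $r_i(t)-r_i(s)=t-s$. An index $i\ge j$ contributes at least $-\omega^i(\lambda^{2i}+2\lambda^i|t-s|)\ge-3\mu^i|t-s|$. Therefore
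$$R\ge\omega^{j-1}(t-s)^2-6\mu^j|t-s|.$$
If $\bar e_j=\bar e_j'$, then $|t-s|\ge m^2\lambda^j$, and so $\omega^{j-1}(t-s)^2\ge7\mu^j|t-s|$. If $\bar e_j\ne\bar e_j'$, then $\rho^2\ge\mu\lambda$ gives
$$|y(t)-y(s)|^2\ge7\rho^{2j}/\lambda\ge7\mu^j|t-s|.$$
In both cases the left side of (12) is at least $\mu^j|t-s|\ge\mu|t-s|^p$.

Finally, fix an expansion $b=\sum_je_jm^{-3j}$ of each $b\in[0,1]$ and put $\iota(b)=\sum_j2e_j\lambda^j$. This map is increasing. If the expansions of $b<b'$ first differ at place $j$, then $b'-b\le m^{-3(j-1)}$, while
$$(\iota(b')-\iota(b))^p\ge\lambda^{jp}=(28m^4)^{-j}\ge m^{-3j/q}.$$
This proves (13). $\square$

**Lemma 6.** *For each pair in (10) there are constants $c_0\in(0,1]$ and $C_0$ with the following property. Let $\varepsilon_j>0$ and $\sum_{j\ge0}\varepsilon_j^q\le1/4$. Then there are an admissible $f$ on $\mathbb R^d$, points $P_j\to x^*$ with*
$$P_0=0,\qquad1\le|P_1|<|P_2|<\dots<|x^*|\le\sqrt2,$$
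*and positive multiples $B_j$ of the affine functions $z\mapsto\langle P_{j+1},z-P_{j+1}\rangle$ such that, for all $j\ge0$ and $z\in\mathbb R^d$:*

*(F1) $|z|^2\le f(z)\le C_0(1+|z|^2)$, $f(0)=0$, and $\nabla f(P_j)$ is a positive multiple of $P_j$;*

*(F2) $B_j(P_m)\ge0$ for $m>j$, and $B_j(\lambda x^*)\ge c_0\varepsilon_j$ for $\lambda\ge1$;*

*(F3) $D_f(z,P_j)\ge|z-P_j|^2+B_j(z)+c_0\varepsilon_j$.*

*Proof.* Take the objects of Lemma 5. For $t\in Z$ let
$$P(t)=\Big(y(t),\sqrt{1+t-|y(t)|^2}\Big),\qquad A_t(z)=2\langle P(t),z-P(t)\rangle .$$
Then $|P(t)|^2=1+t$. By (11), the last coordinates of $P(t)$ and $P(s)$ differ by at most $(|t-s|+|y(t)-y(s)|)/\sqrt3$. Hence $|P(t)-P(s)|^2\le|t-s|/2$, and
$$A_s(P(t))=t-s-|P(t)-P(s)|^2,\qquad A_s(P(t))\ge\tfrac12(t-s)\ \text{ if }t\ge s.\tag{14}$$
Define
$$\Phi(t)=2(1+t)+\psi(t),\qquad\ell_t(z)=\Phi(t)+(2+\dot\psi(t))A_t(z).$$
We adjoin the parameter $-1$, with $P(-1)=0$, $\Phi(-1)=0$, and $\ell_{-1}=0$. The identity in (14) also holds for $t=-1$. We claim that
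$$\Phi(t)-\ell_s(P(t))\ge c|t-s|^p\qquad(s,t\in Z\cup\{-1\}).\tag{15}$$
For $s,t\in Z$, the left side equals
$$\psi(t)-\psi(s)-\dot\psi(s)(t-s)+(2+\dot\psi(s))|P(t)-P(s)|^2,$$
and (12) applies. If exactly one parameter is $-1$, the left side is at least $1/2\ge2^pc$. This proves (15).

Choose $\nu_j\in(0,1]$ tending to zero so slowly that the numbers $\zeta_j=(\varepsilon_j/\nu_j)^q$ have sum at most $1/2$. Put $b_1=0$ and $b_{j+1}=b_j+\zeta_j+\zeta_{j-1}$ for $j\ge1$. Let $t_0=-1$, $t_j=\iota(b_j)$ for $j\ge1$, and $t_\infty=\lim t_j\in Z$. Set $P_j=P(t_j)$ and $x^*=P_\infty$. Further, put
$$\tau_j=t_{j+1}-t_j,\qquad\bar\tau_j=\min\{\tau_j,\tau_{j+1}\},\qquad\eta_j=\tfrac c2\nu_j\bar\tau_j^{\,p-1},\qquad B_j=\eta_jA_{t_{j+1}} .$$
By (13), $\bar\tau_j^{\,p}\ge c\varepsilon_j/\nu_j$. With $c_0=c^2/4$ we therefore have
$$\eta_j\to0,\qquad\eta_j\bar\tau_j/2\ge c_0\varepsilon_j .\tag{16}$$
Now (F2) follows from (14), (16), and $\langle P_{j+1},x^*\rangle>0$.

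Let $\ell_j^+=\ell_{t_j}+B_j+\eta_j\tau_j/2$. If $m\le j$, then (14) gives $B_j(P_m)\le-\eta_j\tau_j$. If $j<m\le\infty$, it gives
$$B_j(P_m)+\eta_j\tau_j/2\le\eta_j(t_m-t_j)\le\tfrac c2(t_m-t_j)^p .$$
By (15), $\ell_j^+(P_m)<\Phi(t_m)$ in both cases.

The affine functions $\ell_{t_j}$ $(0\le j\le\infty)$ and $\ell_j^+$ $(0\le j<\infty)$ form a compact family, since both sequences converge to $\ell_{t_\infty}$. Their coefficients are bounded by an absolute constant. Let $f_0\ge0$ be their maximum. At $P_m$ the maximum is attained only by $\ell_{t_m}$. Thus $f_0$ is differentiable at each point of the compact set $Y=\{P_m:0\le m\le\infty\}$, with tangent $\ell_{t_m}$ at $P_m$.

By a partition of unity, choose $h$, smooth outside $Y$, with
$$f_0+\tfrac12\operatorname{dist}(\cdot,Y)^2\le h\le f_0+\operatorname{dist}(\cdot,Y)^2 .$$
Then $h$ is coercive and differentiable everywhere. Its convex envelope $f_1$ satisfies $f_0\le f_1\le h$. By coercivity, each $z$ is a finite convex combination $\sum\lambda_lz_l$ with $f_1(z)=\sum\lambda_lh(z_l)$. The differentiable function $w\mapsto\sum\lambda_lh(z_l+w)$ majorizes $f_1(z+w)$, with equality at $w=0$. Hence the convex function $f_1$ is differentiable, and so is $C^1$. Its tangent at $P_j$ is $\ell_{t_j}$.

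The function $f=f_1+|\cdot|^2$ is admissible and satisfies (F1). Finally,
$$D_f(z,P_j)=|z-P_j|^2+f_1(z)-\ell_{t_j}(z)\ge|z-P_j|^2+\ell_j^+(z)-\ell_{t_j}(z),$$
and (16) gives (F3). $\square$

**Lemma 7.** *Let $f$ be admissible on $\mathbb R^d$, let $\Sigma$ be nonempty, compact, and convex, and let $W$ be a bounded, relatively closed subset of $\mathbb R^d\setminus\Sigma$. Suppose that $T:W\to\mathbb R^d$ is continuous and that, for $z\in W$,*
$$D_f(p,Tz)<D_f(p,z)\qquad\text{for all }p\in\Sigma.\tag{17}$$
*Then $T$ extends to a continuous, uniformly asymptotically regular, Bregman quasi-nonexpansive mapping of $\mathbb R^d$ with $F(T)=\Sigma$.*

*Proof.* By (17), $T(W)$ is bounded. Use Tietze's theorem to extend $\nabla f\circ T$ to a bounded continuous map $\zeta$ on $\mathbb R^d\setminus\Sigma$. The set $O$ on which $\nabla f^*\circ\zeta$ satisfies (17) is open and contains $W$. Choose a continuous $\chi:\mathbb R^d\setminus\Sigma\to[0,1]$ equal to $1$ on $W$ and to $0$ outside $O$. The map $R=\operatorname{proj}^f_\Sigma$ is continuous and, by Lemma 1(ii), satisfies (17) outside $\Sigma$. Define $Tz=z$ on $\Sigma$ and
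$$Tz=\nabla f^*\big(\chi(z)\zeta(z)+(1-\chi(z))\nabla f(Rz)\big)\qquad(z\notin\Sigma).$$
By (4), inequality (17) holds for all $z\notin\Sigma$. Hence $F(T)=\Sigma$ and $T$ is Bregman quasi-nonexpansive. Its range is bounded, and continuity at points of $\Sigma$ follows from (17) and (3).

The continuous function $V(z)=\min_{p\in\Sigma}D_f(p,z)$ satisfies $V(Tz)<V(z)$ outside $\Sigma$. Every cluster point $z'$ of an orbit satisfies $V(Tz')=V(z')$ and so lies in $\Sigma$. Thus $V\circ T^n$ decreases to zero. The convergence is uniform, by Dini's theorem on the closure of the range of $T$. With $p=RT^nz$, both $D_f(p,T^nz)$ and $D_f(p,T^{n+1}z)$ are at most $V(T^nz)$. Uniform asymptotic regularity now follows from (3). $\square$

## 3. Main Results

We begin with the sufficient conditions. Write $\kappa_n=k_n-1$.

**Theorem 8.** *Assume (H1)–(H3), and let $\{x_n\}$ be generated by (2). Suppose that one of the following holds:*

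*(a) the parameters satisfy $(S_1)$;*

*(b) $\dim E=1$ and they satisfy $(S_{1/2})$;*

*(c) $\dim E=2$ and they satisfy $(S_q)$ for some $q>3/4$.*

*Then $\{x_n\}$ converges strongly to $\operatorname{proj}^f_\Omega x$.*

*Proof.* The weights sum to one, so the inequality defining $C_n$ is affine in $z$. For $v\in\Omega$, Lemma 1(iii) gives
$$D_f(v,u_{i,n})+D_f(u_{i,n},T_i^nx_n)\le D_f(v,T_i^nx_n)\le k_nD_f(v,x_n).\tag{18}$$
Hence each $D_n$ is closed and convex and contains $\Omega$. We are in the setting of (5), with $D_0=K$. Thus $x_n\to x^*\in K$, and $M_n\le M$ for some $M>0$. By (18), the points $u_{i,n}$ and $T_i^nx_n$ are bounded.

Let $z_n=\operatorname{proj}^f_{D_n}x_n$. Since $D_f(z_n,x_n)=\beta_n\to0$, we have $z_n\to x^*$. Since $z_n\in C_n$,
$$\alpha_{i,n}D_f(z_n,u_{i,n})\le\beta_n+M\kappa_n .$$
Fix $i$. If $D_f(z_n,u_{i,n})\ge\eta>0$ for all large $n$, then eventually
$$\big(\alpha_{i,n}-(M/\eta)\kappa_n\big)_+\le\beta_n/\eta .$$
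By Lemma 4, this contradicts the hypothesis. Therefore $u_{i,n}\to x^*$ along a subsequence.

The rest follows the argument of [4] along this subsequence. By (18),
$$D_f(u_{i,n},T_i^nx_n)\le k_nD_f(v,x_n)-D_f(v,u_{i,n})\to0,$$
so $T_i^nx_n\to x^*$. Uniform asymptotic regularity gives $T_i^{n+1}x_n\to x^*$, and closedness gives $T_ix^*=x^*$.

For $y\in K$, the resolvent inequality and (C2) give
$$g(y,u_{i,n})\le\langle\nabla f(u_{i,n})-\nabla f(T_i^nx_n),y-u_{i,n}\rangle\to0 .$$
So $g(y,x^*)\le0$ for all $y\in K$, by (C4). For $y_t=ty+(1-t)x^*$ with $0<t<1$, it follows that $0=g(y_t,y_t)\le tg(y_t,y)$. Then (C3) yields $g(x^*,y)\ge0$.

As $i$ was arbitrary, $x^*\in\Omega$. Finally, $D_f(x^*,x)=\lim D_f(x_n,x)\le D_f(v,x)$ for all $v\in\Omega$. $\square$

The next theorem shows that none of these exponents can be lowered.

**Theorem 9.** *Let $(d,q)$ be a pair in (10), and suppose that the parameters do not satisfy $(S_q)$. Then there are data satisfying (H1)–(H3), with $E=K=\mathbb R^d$ and $g=0$, for which (2) converges to a point outside $\Omega$. The family $\{T_l\}$ can be chosen to consist of two continuous Bregman quasi-nonexpansive mappings.*

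*Proof.* Fix $i$ and $L>0$ for which the series in $(S_q)$ converges. We will make the algorithm visit the points $P_j$ of Lemma 6, moving at selected times and waiting at all others.

*Step 1: constants.* A convex function satisfying the bounds in (F1) is bounded on each ball, together with its gradient, in terms of $C_0$ and the radius alone. So the following constants can be fixed before $f$ is chosen.

Let $C_1$ bound $|\nabla f(z)|$ for $|z|\le2$, and put $\lambda=2C_1+3$. Let $C_2$ bound $D_f(z,w)$ for $|z|,|w|\le2\lambda$. Choose $\lambda'>\lambda$ with $(\lambda'-2)^2\ge2LC_2+1$. Let $C_3$ bound $D_f(z,w)$ and $|\nabla f(z)|$ for $|z|,|w|\le2\lambda'$. Put $\Gamma=1+16C_3/c_0$.

*Step 2: the times of motion.* Our assumption implies $\alpha_{i,n}+\kappa_n\to0$. If $\alpha_{i,n}>2L\kappa_n$, then
$$\alpha_{i,n}+\kappa_n\le(2+1/L)(\alpha_{i,n}-L\kappa_n).$$
So there is an infinite set $\mathcal N'$ of integers $n\ge i$ that contains all such $n$ and satisfies $\sum_{n\in\mathcal N'}(\alpha_{i,n}+\kappa_n)^q<\infty$. Choose $N>i$ so that the part of this sum with $n\ge N$ is at most $\Gamma^{-q}/8$.

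Put $a_n=0$ for $n<N$ and $a_n=\alpha_{i,n}$ for $n\ge N$. List the set
$$\mathcal N=\{1\le n<N:\kappa_n=0\}\cup\{n\in\mathcal N':n\ge N\}$$
as $n_0<n_1<\cdots$, and put $n_{-1}=0$. Then
$$\kappa_n>0\quad\text{and}\quad a_n\le2L\kappa_n\qquad(n\notin\mathcal N).\tag{19}$$
Choose positive numbers $\varepsilon_j\ge\Gamma(a_{n_j}+\kappa_{n_j})$ with $\sum\varepsilon_j^q\le1/4$. In particular $a_{n_j}\le1/2$. Take $f$, $P_j$, $x^*$, and $B_j$ from Lemma 6, and put
$$v=\lambda x^*,\qquad v'=\lambda'x^*,\qquad M^{(j)}=\max_{p\in[v,v']}D_f(p,P_j).$$
By (F2) and (F3),
$$M^{(j)}\ge|v'-P_j|^2\ge2LC_2+1.\tag{20}$$
By convexity and (F1), $\langle\nabla f(v),x^*\rangle\ge f(v)/\lambda\ge\lambda$. Hence, for $|w|\le2$ and $p\in[v,v']$,
$$D_f(p,w)-D_f(p,v)=D_f(v,w)+\langle\nabla f(v)-\nabla f(w),p-v\rangle>0.\tag{21}$$

*Step 3: the cuts.* Define the affine function
$$e_j(z)=\frac{a_{n_j}\big(D_f(z,v)-D_f(z,P_j)\big)-\kappa_{n_j}M^{(j)}}{1-a_{n_j}} .$$
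On the ball $|z|\le2\lambda'$, both $|e_j|$ and $|\nabla e_j|$ are at most $4C_3(a_{n_j}+\kappa_{n_j})\le c_0\varepsilon_j/4$. The function
$$\varphi(\theta)=\min_z\big[D_f(z,P_j)-\theta B_j(z)-e_j(z)\big]$$
is finite and concave, hence continuous. By (F3),
$$\varphi(1)\ge c_0\varepsilon_j-e_j(P_j)-|\nabla e_j|^2/4>0 .$$
By (F2), $\varphi(\theta)\to-\infty$ as $\theta\to\infty$. Take a zero $\theta_j>1$ and a corresponding minimizer $u_j$. The function in brackets differs from $f$ by an affine function and has minimum zero at $u_j$. Therefore
$$D_f(z,u_j)=D_f(z,P_j)-\theta_jB_j(z)-e_j(z)\qquad(z\in\mathbb R^d).$$
By (F2) and the bound on $e_j$, this gives
$$D_f(p,u_j)<D_f(p,P_j)\qquad(p\in[x^*,v']).\tag{22}$$
By the definition of $e_j$, it also gives
$$(1-a_{n_j})D_f(z,u_j)+a_{n_j}D_f(z,v)\le D_f(z,P_j)+\kappa_{n_j}M^{(j)}\iff B_j(z)\ge0.\tag{23}$$

*Step 4: the mappings.* Consider the path
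$$w(\sigma)=\nabla f^*\big((1-\sigma)\nabla f(P_j)+\sigma\nabla f(u_j)\big),\qquad0\le\sigma\le1 .$$
For $p\in\{x^*,v'\}$, the function $\sigma\mapsto D_f(p,w(\sigma))$ is convex by (4). By (22), near $0$ it is strictly decreasing and exceeds its value at $1$. So we can choose points $w_{j,0}=P_j,w_{j,1},\dots,w_{j,n_j}=u_j$, all but the last as close to $P_j$ as we wish, with
$$D_f(p,w_{j,r+1})<D_f(p,w_{j,r})\qquad(0\le r<n_j).\tag{24}$$
The difference of the two sides is affine in $p$, so (24) holds for all $p\in[x^*,v']$.

We place the points $w_{j,r}$, $r<n_j$, in a small ball about $P_j$. These balls are chosen pairwise disjoint, contained in $\{|z|<|x^*|\}$, and with radii tending to zero. Since $\kappa_n>0$ outside $\mathcal N$ and $\{P_m\}$ is bounded, we may also require
$$D_f(P_m,w_{j,n})\le D_f(P_m,P_j)+\kappa_n\qquad(m\ge0,\ n_{j-1}<n<n_j).\tag{25}$$

The points $w_{j,r}$ with $r<n_j$ are distinct and accumulate only at $x^*$. By (24) and Lemma 7, there is a mapping $S$ with $F(S)=[x^*,v']$ and $Sw_{j,r}=w_{j,r+1}$ for $r<n_j$.

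Prescribe a second mapping $T$ as follows.

- For the finitely many $j$ with $n_{j-1}<N-1$, put $Tw_{j,r}=w_{j,r+1}$ for $r<\min\{n_j,N-1\}$. If also $n_j\ge N$, put $Tw_{j,N-1}=v$.
- For all other $j$, put $TP_j=v$. Put also $Tx^*=v$.

This prescription is continuous on a compact set disjoint from $[v,v']$. By (21), (24), and Lemma 7, it extends to a mapping with $F(T)=[v,v']$.

Let $T_i=T$, let $T_l=S$ for $l\ne i$, and let $x=0$ and $g=0$. Then (H1)–(H3) hold with $\Omega=[v,v']$, and the resolvent is the identity. For $n_{j-1}<n\le n_j$ we have $S^nP_j=w_{j,n}$. For the same $n$, the point $T^nP_j$ equals $w_{j,n}$ if $n<N$ and equals $v$ if $n\ge N$.

*Step 5: the iterates.* We prove by induction on $n$ that, for $n_{j-1}<n\le n_j$,
$$x_n=P_j\qquad\text{and}\qquad P_m\in D_{n-1}\quad(m\ge j).$$
This holds for $n=1$, with $D_0=\mathbb R^d$. If it holds for $n$, then
$$C_n=\{z:(1-a_n)D_f(z,w_{j,n})+a_nD_f(z,v)\le D_f(z,P_j)+\kappa_nM^{(j)}\}.$$

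If $n<n_j$, then (19), (20), and (25) show that $C_n$ contains every $P_m$. Thus $P_j\in D_n\subset D_{n-1}$, and $x_{n+1}=P_j$.

If $n=n_j$, then $C_n=\{B_j\ge0\}$ by (23), and this half-space contains $P_m$ for $m>j$. By (F1) and Lemma 1(ii), $P_{j+1}=\operatorname{proj}^f_{C_n}0$. Since $P_{j+1}\in D_n\subset C_n$, we get $x_{n+1}=P_{j+1}$.

The induction is complete. Hence $x_n\to x^*\notin\Omega$. $\square$

**Corollary 10.** *Suppose that $E$ carries an admissible function.*

*(i) If $\dim E=1$, the parameters are reliable if and only if $(S_{1/2})$ holds.*

*(ii) If $\dim E=2$, they are reliable if $(S_q)$ holds for some $q>3/4$, and only if it holds for all $q<3/4$.*

*(iii) If $\dim E=3$, they are reliable if $(S_1)$ holds, and only if $(S_q)$ holds for all $q<1$.*

*(iv) If $4\le\dim E\le\infty$, they are reliable if and only if $(S_1)$ holds.*

*Proof.* By Theorems 8 and 9, only necessity in infinite dimension remains. Write $E=X\oplus E'$ with $\dim X=4$ and $E'$ closed. Let $f_X$ be the function given by Theorem 9, and let $\tilde f$ be admissible on $E$. Define $f(z+z')=f_X(z)+\tilde f(z')$ for $z\in X$ and $z'\in E'$. This function inherits coercivity, strict convexity, property (3), and boundedness and uniform differentiability on bounded sets. So it is admissible. With $K=X$ and the same mappings, (2) produces the same iterates as in $X$. $\square$

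**Corollary 11.** *Let $k_n=1$ and $\gamma>0$. Put $\alpha_{i,n}=2^{-i}n^{-\gamma}$ for $2\le i\le n$ and $\alpha_{1,n}=1-\sum_{i=2}^n\alpha_{i,n}$. In $\mathbb R$ these parameters are reliable exactly when $\gamma\le2$. In $\mathbb R^2$ they are reliable for $\gamma<4/3$ and not for $\gamma>4/3$. In $\mathbb R^d$, $d\ge3$, they are reliable exactly when $\gamma\le1$.*

*Proof.* Here $(S_q)$ is equivalent to $\gamma q\le1$. $\square$

**Remark 12.** The condition $\liminf_n\alpha_{i,n}>0$ implies $(S_1)$, so Theorem 8 contains [4, Theorem 7]. The uniform weights $\alpha_{i,n}=1/n$ are reliable in every space if $k_n-1=o(1/n)$. For $k_n=1+1/n$ they are not reliable even on the line.

**Remark 13.** The exponent $3/4$ comes from allowing general Bregman distances. If $E=\mathbb R^2$ and $\nabla f$ is locally Lipschitz, then $\beta_n=O(\delta_n^2)$. By Lemma 3 and the proof of Theorem 8, $(S_q)$ for any one $q>1/2$ then suffices. Thus, in the plane, the weights of Corollary 11 with $\gamma=3/2$ always succeed for the Euclidean distance, but they fail for some admissible $f$ and suitable mappings.

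**Remark 14.** In Theorem 9, the function $f$ and the mappings depend on the parameters, and the mappings are not claimed to be nonexpansive in norm. Two borderline questions remain open: whether $(S_{3/4})$ is necessary or sufficient in the plane, and whether $(S_1)$ is necessary in $\mathbb R^3$.
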